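\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,pifont}

\newtheorem{claim}{\bf Claim}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{rmk}{\bf Remark}

\def\bTheta{\boldsymbol\Theta}
\def\bH{\mathbf H}
\def\bW{\mathbf W}
\def\bF{\mathbf F}
\def\bZ{\mathbf Z}
\def\bD{\mathbf D}
\def\bY{\mathbf Y}
\def\bA{\mathbf A}
\def\bX{\mathbf X}
\def\bg{\mathbf g}
\def\lo{\underline{\lambda}}
\def\hi{\bar{\lambda}}
\def\aH{\underline{\alpha}_H}
\def\fSL{f_{\rm SL}}
\def\fUL{f_{\rm UL}}

\begin{document}
\title{Lower Bounds Suffice: A Short Convergence Proof for Learning Wireless Interference Management Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deep neural network for power control can be trained by fitting labels or by maximizing the sum rate. Song, Sun, Pu, Liu and Hong showed that, for suitably initialized pyramidal networks, gradient descent sends the supervised loss to zero at a geometric rate. They also showed that the gradient of the unsupervised loss vanishes along bounded trajectories. Their proof tracks upper bounds on the weights, outputs, gradients and Jacobians of all layers.

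This paper gives a short, self-contained proof that tracks none of these bounds. The slope of the output activation is controlled by the training error itself, so a single invariant set carries the whole supervised analysis. The proof also yields more: one of the two initialization conditions is redundant, the requirement on the output activation is weaker, and the rate constant is larger.
\end{abstract}

\section{Introduction}

\noindent{\bf Motivation.} Deep neural networks (DNNs) for interference management are commonly trained by supervised learning (SL) \cite{sun} or by unsupervised learning (UL) \cite{liang}. The main convergence theorem of Song {\it et al.} \cite[Claim~3]{song} contrasts the two under gradient descent (GD). It guarantees zero loss for SL and stationarity for UL.

The proof in \cite{song} adapts that of Nguyen and Mondelli \cite[Theorem~3.2]{nm}. It bounds the output and the gradient of every layer, and the Lipschitz constants of the network and of its Jacobian. For SL, it then relies on the induction of \cite{nm}, which maintains four families of inequalities at once. For UL, it estimates four more constants.

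\noindent{\bf Problem Statement and Contributions.} How much of this machinery does the theorem need? We show that the only quantitative estimate required during training is one lower bound on the gradient.

\noindent\ding{182} We bound the slope of the output activation by the residual, without using the norms of the weights. The gradient lower bound then holds on a sublevel set of the residual-plus-distance potential of \cite{os}, and GD never leaves this set.

\noindent\ding{183} We obtain a criterion for SL convergence that involves no largest singular value of any weight matrix. The first initialization condition of \cite{song}, together with its requirement on the output activation, already implies this criterion.

\noindent\ding{184} We handle the smoothness of both losses by one standard compactness argument, after which the UL statement takes one line.

\noindent{\bf Notations.} We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\|\cdot\|$ for the Euclidean norm on the parameter space, and $\odot$ for the entrywise product. The smallest singular value is $\sigma_{\min}(\bA)=\sigma_{\min}(\bA^T)$. A matrix is {\it tall} if it has at least as many rows as columns. For tall $\bA$ we have $\sigma_{\min}(\bA)=\min_{\|\mathbf x\|=1}\|\bA\mathbf x\|$, and therefore
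\begin{align}
\|\bA\bX\|_F&\ge\sigma_{\min}(\bA)\|\bX\|_F,\label{eq:tall}\\
\sigma_{\min}(\bA')&\ge\sigma_{\min}(\bA)-\|\bA'-\bA\|_F.\label{eq:weyl}
\end{align}

\section{Preliminaries}

The model is that of \cite{song}. For $K$ single-antenna links with channels $h_{kj}$, noise powers $\sigma_k^2>0$ and priorities $w_k$, the weighted sum rate of a power vector $\mathbf p$ is
\begin{equation*}
R(\mathbf p;|\mathbf h|)=\sum_{k=1}^K w_k\log\Big(1+\frac{|h_{kk}|^2p_k}{\sum_{j\ne k}|h_{kj}|^2p_j+\sigma_k^2}\Big).
\end{equation*}

\noindent$\bullet$ {\bf Training Samples:} The rows of $\bH\in\mathbb R^{N\times K^2}$ are the channel magnitudes $|\mathbf h^{(n)}|$ of $N$ snapshots. The rows of $\bY\in\mathbb R^{N\times K}$ are the labels. We use only that their entries lie in $I:=[0,P_{\max}]$, which is true of the stationary labels in \cite{song}.

\noindent$\bullet$ {\bf DNN Structure:} The parameters are $\bTheta=(\bW_l)_{l=1}^L$, where $\bW_l\in\mathbb R^{n_{l-1}\times n_l}$, $n_0=K^2$ and $n_L=K$. With $\bF_0=\bH$ and $\bZ_l=\bF_{l-1}\bW_l$, the layer outputs are
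\begin{equation*}
\bF_l=a(\bZ_l)\quad(1\le l<L),\qquad \bF_L=b(\bZ_L).
\end{equation*}
Both activations act entrywise. The output activation is the smoothed clipped ReLU with parameter $\alpha>0$:
\begin{equation}\label{eq:b}
b(x)=\begin{cases}
\alpha(e^{x/\alpha}-1),&x<0,\\
x,&x\in I,\\
P_{\max}+\alpha(1-e^{(P_{\max}-x)/\alpha}),&x>P_{\max}.
\end{cases}
\end{equation}

\noindent$\bullet$ {\bf Training Problems:} Let $\rho(\bTheta):=\|\bF_L-\bY\|_F$ be the residual, and let $\mathbf q^{(n)}$ be row $n$ of $\bF_L$. The two losses are
\begin{equation*}
\fSL=\tfrac12\rho^2,\qquad \fUL=-\sum_{n=1}^N R(\mathbf q^{(n)};|\mathbf h^{(n)}|).
\end{equation*}
We write $\mathcal D$ for the open set of parameters at which the formula for $\fUL$ is defined.

\section{The Convergence of SL and UL Training}

\subsection{The Training Algorithm}
For $f\in\{\fSL,\fUL\}$ and a stepsize $\eta>0$, GD computes
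\begin{equation*}
\bTheta^{m+1}=\bTheta^m-\eta\nabla f(\bTheta^m),\qquad m=0,1,\ldots
\end{equation*}
The initial residual is $\rho_0:=\rho(\bTheta^0)=\sqrt{2\fSL(\bTheta^0)}$.

\subsection{Assumptions}
The three assumptions below are Assumptions 2--4 of \cite{song}.

\begin{assumption}\label{as:width}
$n_1\ge N$ and $n_1\ge n_2\ge\cdots\ge n_L\ge1$.
\end{assumption}

\begin{assumption}\label{as:act}
There are $\gamma\in(0,1)$ and $\beta>0$ such that $\gamma\le a'(x)\le1$ and $|a(x)|\le|x|$ for all $x$, and $a'$ is $\beta$-Lipschitz.
\end{assumption}

The third assumption uses the constants
\begin{align*}
\lo_H&:=\sigma_{\min}(a(\bH\bW_1^0)),\qquad \lo_l:=\sigma_{\min}(\bW_l^0),\\
\hi_l&:=\begin{cases}\frac23(1+\|\bW_l^0\|_2),&l=1,2,\\ \|\bW_l^0\|_2,&l\ge3.\end{cases}
\end{align*}
Put $\lo_{i\to j}:=\prod_{l=i}^j\lo_l$ and $\hi_{i\to j}:=\prod_{l=i}^j\hi_l$, and define
\begin{align*}
\aH&:=(3/2)^L\|\bH\|_F\,\hi_{1\to L},\\
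\alpha_0&:=e^{-2}\gamma^{2(L-2)}2^{-2(L-1)}\lo_{3\to L}^2\lo_H^2,\\
T&:=\frac{\gamma^4}{3}\Big(\frac6{\gamma^2}\Big)^L\|\bH\|_F\,\rho_0\,\frac{\hi_{3\to L}}{\lo_{3\to L}^2}\,e^{2\aH/\alpha},\\
M&:=\max\Big\{\frac{2\hi_1\hi_2}{\min_{3\le l\le L}\lo_l\hi_l},\ \hi_1,\ \hi_2\Big\}.
\end{align*}
As in \cite{song}, it is understood that $L\ge2$, so that these constants exist, and that $\alpha_0>0$. The latter means $\lo_H,\lo_3,\ldots,\lo_L>0$, and it forces $\bH\neq\mathbf 0$. When $L=2$, empty products equal $1$ and the first entry of $M$ is omitted.

\begin{assumption}\label{as:init}
$\lo_H\ge\max\{\Lambda_1,\Lambda_2\}$, where
\begin{equation*}
\Lambda_1:=(TM)^{1/2},\qquad \Lambda_2:=(2T\|\bH\|_2\hi_2)^{1/3}.
\end{equation*}
\end{assumption}

\subsection{Main Results}
The theorem to be proved is the following.

\begin{claim}[{\cite[Claim 3]{song}}]\label{cl:main}
Let Assumptions \ref{as:width}--\ref{as:init} hold.

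\noindent$\bullet$ {\bf SL.} Let $\alpha\ge\aH$. For every sufficiently small $\eta>0$, GD on $\fSL$ converges to a point $\bTheta^*$ with $\fSL(\bTheta^*)=0$, and
\begin{equation*}
\fSL(\bTheta^m)\le(1-\eta\alpha_0)^m\fSL(\bTheta^0),\qquad m\ge0.
\end{equation*}

\noindent$\bullet$ {\bf UL.} Let $\alpha>0$, and let $\mathcal C\subset\mathcal D$ be compact. For every sufficiently small $\eta>0$, if the iterates of GD on $\fUL$ stay in $\mathcal C$, then $\nabla\fUL(\bTheta^m)\to\mathbf 0$.
\end{claim}

\begin{rmk}
The set $\mathcal C$ spells out the hypothesis of bounded iterates as it is used in \cite{song}. There too the stepsize is chosen after the bound on the weights. Moreover, Step~1.3 of that proof takes $R$ to have bounded derivatives on the whole output range. In that case $\mathcal D$ is the entire parameter space and $\mathcal C$ can be any closed ball, which is the original statement. This happens, for example, when $\alpha\sum_j|h^{(n)}_{kj}|^2<\sigma_k^2$ for all $k,n$. For larger $\alpha$, negative outputs can make $R$ undefined, and our formulation still covers bounded trajectories that keep away from such points.
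\end{rmk}

We deduce the SL part from a stronger statement. It involves only two constants:
\begin{align*}
\kappa&:=(\gamma/2)^{L-2}\,\lo_H\,\lo_{3\to L},\\
r&:=\min\big\{\lo_H/\|\bH\|_2,\ \lo_3,\ \ldots,\ \lo_L\big\}.
\end{align*}
Note that $\alpha_0=\kappa^2/(4e^2)$.

\begin{claim}\label{cl:new}
Let Assumptions \ref{as:width} and \ref{as:act} hold. Suppose that $\kappa>0$ and
\begin{equation}\label{eq:cond}
8\rho_0\le\kappa r,\qquad 3\rho_0\le\alpha.
\end{equation}
Then, for every sufficiently small $\eta>0$, GD on $\fSL$ converges to a point of zero loss, and
\begin{equation*}
\fSL(\bTheta^m)\le(1-\eta\kappa^2/6)^m\fSL(\bTheta^0),\qquad m\ge0.
\end{equation*}
\end{claim}

\noindent{\it Proof Outline.} Consider the set where $\rho(\bTheta)+\frac\kappa4\|\bTheta-\bTheta^0\|\le\rho_0$. The first term keeps the output activation out of saturation. The second keeps $\bF_1,\bW_3,\ldots,\bW_L$ away from rank deficiency. Hence $\|\nabla\fSL\|\ge\kappa\rho/3$ on this set. As a result, each GD step lowers $\rho$ by at least $\kappa/4$ times the length of the step, so the next iterate is again in the set. Appendix~\ref{app:new} gives the full proof, and Appendix~\ref{app:main} proves Claim~\ref{cl:main}.

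\subsection{Discussion of Claims \ref{cl:main} and \ref{cl:new}}

\noindent{\bf Comparison with the Original Proof:} In \cite{song,nm}, upper bounds on the weights serve three purposes.
\begin{itemize}
\item They bound $\bZ_L$, and through it the slope of $b$. We use the identity \eqref{eq:slope} below.
\item They bound the gradient of each layer, and through a geometric series its displacement. We use the single inequality \eqref{eq:step}.
\item They give a Lipschitz constant for the gradient. Only its existence matters, and compactness provides that.
\end{itemize}
The upper bounds therefore need not be maintained, and the simultaneous induction disappears. Like \cite[Claim~3]{song}, our claims give no formula for the stepsize. For a linear output layer, \cite{nm} does give one.

\noindent{\bf Weaker Requirements:} Appendix~\ref{app:main} uses neither $\Lambda_2$ nor the factor $e^{2\aH/\alpha}$ in $\Lambda_1$. The rate constant $\kappa^2/6$ is about $4.9\,\alpha_0$. The condition on $\alpha$ also improves. Take $L\ge3$ and $\lo_H>0$, and initialize as in \cite[Sec.~3.1]{nm}, with $\bW_2^0=\mathbf 0$ and $\bW_l^0=c\,[\mathbf I\ \mathbf 0]^T$ for $l\ge3$. Then $\rho_0=\|\bY\|_F$. For any fixed $\alpha\ge3\|\bY\|_F$, condition \eqref{eq:cond} holds for all large $c$, whereas $\aH$ grows like $c^{L-2}$.

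\noindent{\bf Other Convergence Analyses:} The gradient lower bound through the second layer of a pyramidal network is due to Nguyen and Hein \cite{nh}, and it is also the basis of \cite{nm,song}. Deriving a geometric rate from such a bound goes back to Polyak \cite{polyak}. Step~2 of Appendix~\ref{app:new} is the classical \L ojasiewicz trapping argument \cite{absil}, with the potential of Oymak and Soltanolkotabi \cite{os}. Chatterjee \cite{chat} gives a closely related criterion and also selects the stepsize by compactness.

Those two criteria take a lower bound on the Jacobian or the gradient over a ball as a hypothesis. The network application in \cite{chat} concerns linearly independent inputs and a scalar linear output. Nguyen \cite{nguyen} gives a short proof for ReLU networks with a wide last hidden layer and a linear output. It still uses layerwise upper bounds and a simultaneous induction.

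Identity \eqref{eq:slope} is a two-sided form of the familiar derivative formula for the exponential linear unit \cite{elu}. What we add is its use to obtain the gradient bound on the sublevel set of the potential, where the residual is small, together with the reduction of Assumption~\ref{as:init} to \eqref{eq:cond}. The appendices do not rely on any of the cited results.

\section{Conclusion}
The convergence theorem of \cite{song} follows from one gradient lower bound, one invariant set and the descent lemma. The same argument proves the supervised guarantee under the weaker condition \eqref{eq:cond} and with a larger rate constant.

\appendices

\section{Proof of Claim \ref{cl:new}}\label{app:new}

Differentiating each branch of \eqref{eq:b} gives
\begin{equation}\label{eq:slope}
b'(x)=e^{-\operatorname{dist}(x,I)/\alpha}=1-\frac{\operatorname{dist}(b(x),I)}{\alpha}.
\end{equation}
The first expression shows that $b'$ is Lipschitz, as $a'$ is. Each loss is a composition of $a$, $b$ and smooth maps. By the chain rule, it has a locally Lipschitz gradient on its domain. The following form of the descent lemma therefore applies to both losses.

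\begin{lemma}\label{lem:descent}
Let $f$ have a locally Lipschitz gradient on an open set containing the compact set $\mathcal C$. There is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and $\bTheta\in\mathcal C$,
\begin{equation*}
f(\bTheta-\eta\nabla f(\bTheta))\le f(\bTheta)-\tfrac34\eta\|\nabla f(\bTheta)\|^2.
\end{equation*}
\end{lemma}

\begin{proof}
Choose $\delta\in(0,\frac14]$ so that the closed $\delta$-neighborhood of $\mathcal C$ lies in the open set. This neighborhood is compact, so on it $\nabla f$ is bounded by some $Q>0$ and is $Q$-Lipschitz. Let $\eta\le\eta_0:=\delta/Q$ and $\bg=\nabla f(\bTheta)$. The segment from $\bTheta$ to $\bTheta-\eta\bg$ stays in the neighborhood. By the mean value theorem, it contains a point $\boldsymbol\xi$ with
\begin{align*}
f(\bTheta)-f(\bTheta-\eta\bg)&=\eta\langle\nabla f(\boldsymbol\xi),\bg\rangle\\
&\ge\eta(1-Q\eta)\|\bg\|^2\ge\tfrac34\eta\|\bg\|^2.\qedhere
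\end{align*}
\end{proof}

\noindent{\bf Proof of Claim \ref{cl:new}.} The set
\begin{equation*}
\mathcal C:=\Big\{\bTheta:\ \rho(\bTheta)+\frac\kappa4\|\bTheta-\bTheta^0\|\le\rho_0\Big\}
\end{equation*}
is compact and contains $\bTheta^0$. Take $\eta_0$ from Lemma~\ref{lem:descent} for $\fSL$ and $\mathcal C$, and fix $0<\eta\le\min\{\eta_0,1/\kappa^2\}$.

\noindent{\bf Step 1: The gradient is large on $\mathcal C$.} Let $\bTheta\in\mathcal C$ and write $\rho=\rho(\bTheta)$. By \eqref{eq:cond},
\begin{equation*}
\rho\le\alpha/3,\qquad \|\bTheta-\bTheta^0\|\le r/2.
\end{equation*}
The labels lie in $I$, so each entry of $\bF_L$ is within distance $\rho$ of $I$. By \eqref{eq:slope}, each entry of $b'(\bZ_L)$ is at least $2/3$. Since $a$ is $1$-Lipschitz,
\begin{equation*}
\|\bF_1-a(\bH\bW_1^0)\|_F\le\|\bH\|_2\,r/2\le\lo_H/2.
\end{equation*}
The matrices $\bF_1^T$ and $\bW_3,\ldots,\bW_L$ are tall by Assumption~\ref{as:width}. So \eqref{eq:weyl} gives $\sigma_{\min}(\bF_1^T)\ge\lo_H/2$, and $\sigma_{\min}(\bW_l)\ge\lo_l/2$ for $l\ge3$.

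With $\bD_l:=\partial\fSL/\partial\bZ_l$, backpropagation reads
\begin{align*}
\bD_L&=b'(\bZ_L)\odot(\bF_L-\bY),\\
\bD_{l-1}&=a'(\bZ_{l-1})\odot(\bW_l\bD_l^T)^T,\quad 3\le l\le L,\\
\nabla_{\bW_2}\fSL&=\bF_1^T\bD_2.
\end{align*}
Applying \eqref{eq:tall} and $a'\ge\gamma$ along this chain, we obtain
\begin{equation}\label{eq:pl}
\|\nabla\fSL(\bTheta)\|\ge\frac{\lo_H}{2}\Big(\prod_{l=3}^L\frac{\gamma\lo_l}{2}\Big)\frac23\,\rho=\frac{\kappa\rho}{3}.
\end{equation}

\noindent{\bf Step 2: GD stays in $\mathcal C$ and converges.} For $\bTheta\in\mathcal C$, put $\bg=\nabla\fSL(\bTheta)$, $\bTheta^+=\bTheta-\eta\bg$ and $\rho_+=\rho(\bTheta^+)$. Lemma~\ref{lem:descent} and \eqref{eq:pl} give
\begin{equation}\label{eq:decrease}
\rho^2-\rho_+^2\ge\tfrac32\eta\|\bg\|^2\ge\frac{\kappa\rho}{2}\|\bTheta^+-\bTheta\|.
\end{equation}
The left side is at most $2\rho(\rho-\rho_+)$. Dividing by $2\rho$ yields
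\begin{equation}\label{eq:step}
\rho_++\frac\kappa4\|\bTheta^+-\bTheta\|\le\rho.
\end{equation}
This also holds when $\rho=0$, because then $\bg=\mathbf 0$. By \eqref{eq:step} and the triangle inequality, $\bTheta^+\in\mathcal C$. Hence every iterate lies in $\mathcal C$.

The first inequality in \eqref{eq:decrease}, combined with \eqref{eq:pl}, gives $\rho_+^2\le(1-\eta\kappa^2/6)\rho^2$. This is the claimed rate. Summing \eqref{eq:step} over the iterations gives $\sum_m\|\bTheta^{m+1}-\bTheta^m\|\le4\rho_0/\kappa$. The iterates therefore converge, and by continuity their limit has zero loss.\hfill$\square$

\section{Proof of Claim \ref{cl:main}}\label{app:main}

\noindent\underline{\bf SL Training:} Since $\alpha_0=\kappa^2/(4e^2)\le\kappa^2/6$, it suffices by Claim~\ref{cl:new} to check \eqref{eq:cond}. Multiplying $\lo_H^2\ge\Lambda_1^2$ by $(\gamma/2)^{2(L-2)}\lo_{3\to L}^2$ gives
\begin{equation*}
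\kappa^2\ge12\,(3/2)^{L-2}e^{2\aH/\alpha}\,\|\bH\|_F\,\hi_{3\to L}\,M\rho_0.
\end{equation*}
Drop the factor $(3/2)^{L-2}e^{2\aH/\alpha}\ge1$ and use $\kappa\le\lo_H\lo_{3\to L}$ to get
\begin{equation}\label{eq:master}
\frac{8\rho_0}{\kappa}\le\frac{s}{M}\prod_{l=3}^L\frac{\lo_l}{\hi_l},\qquad s:=\frac{2\lo_H}{3\|\bH\|_F}.
\end{equation}
Each factor of the product is at most $1$. Also $s\le\hi_1$, because $|a(x)|\le|x|$ implies $\lo_H\le\|\bH\|_F\|\bW_1^0\|_2$. We now insert three lower bounds for $M$ into \eqref{eq:master}.

\noindent$\bullet$ From $M\ge\hi_1\ge2/3$,
\begin{equation*}
8\rho_0/\kappa\le\lo_H/\|\bH\|_F\le\lo_H/\|\bH\|_2.
\end{equation*}

\noindent$\bullet$ Let $l\ge3$. Since $2\hi_2\ge1$ and $\lo_l\le\hi_l$, we have $M\ge\hi_1\max\{\hi_l^{-2},1\}\ge\hi_1/\hi_l$. Thus
\begin{equation*}
8\rho_0/\kappa\le(\hi_1/M)(\lo_l/\hi_l)\le\lo_l.
\end{equation*}

\noindent$\bullet$ From $M\ge\hi_1\ge s$ and $\frac32\hi_2\ge1$,
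\begin{equation*}
8\rho_0\le\kappa\le\tfrac32\|\bH\|_F\,\hi_1\hi_{3\to L}\le\aH\le\alpha.
\end{equation*}

The first two bounds say that $8\rho_0\le\kappa r$, and the third implies $3\rho_0\le\alpha$. This proves \eqref{eq:cond}.

\noindent\underline{\bf UL Training:} Apply Lemma~\ref{lem:descent} to $\fUL$ and the given compact set $\mathcal C$. If $\eta\le\eta_0$ and the iterates stay in $\mathcal C$, then summing over the iterations gives
\begin{equation*}
\tfrac34\eta\sum_{m\ge0}\|\nabla\fUL(\bTheta^m)\|^2\le\fUL(\bTheta^0)-\min_{\mathcal C}\fUL<\infty.
\end{equation*}
Hence $\nabla\fUL(\bTheta^m)\to\mathbf 0$.\hfill$\square$

\end{document}
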